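# How Many Random Directions Does Online Low-Rank Tensor Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ALTO algorithm of Yu, Cheng and Liu tracks a rank-$R$ Tucker approximation by adding $K$ random directions to each factor and truncating back to rank $R$. The random directions are meant to remove local optima. We determine how far they do so. For tensors of fixed order $d$, the worst-case ratio between the best long-run squared error and the optimal squared error is

$$\Theta\big(\min\{R^{d-2},\ \lceil R/K\rceil^{d-1}\}\big).$$

The upper bound holds from every start, with no assumption on noise or conditioning, and does not depend on the side length $N$. The lower bound holds even if the directions and the truncation are both chosen optimally. Thus one direction makes the ratio finite, using $R^{1/(d-1)}$ directions improves it by only a constant factor, and a constant ratio needs $K=\Omega(R)$. For bounded rank and monotone updates, we also show that after a burn-in the ratio at time $T$ is of order $(1+N/(K+\log T))^d$.

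## 1. Introduction

Low-rank tensor models are often fitted to data that arrive over time, and a full Tucker decomposition after every batch is expensive. The Accelerated Low-rank Tensor Online learning (ALTO) algorithm (Yu et al., 2015) reuses the previous factors instead. It appends $K$ Gaussian columns to each factor, compresses the new estimate to a core of side $R+K$, and truncates that core to rank $R$. The Gaussian columns allow the factors to move, and in experiments they prevent the stagnation of earlier streaming methods.

The existing guarantees concern the truncation alone. Applied to a full tensor of order $d$, sequential truncation has squared error at most $d$ times the optimum (Vannieuwenhoven et al., 2012), and this factor is tight (Fahrbach & Ghadiri, 2025). Yu et al. likewise prove a constant-factor bound for the truncation step, and they argue informally that $K$ should grow with $R$. However, ALTO truncates only a small core, which may miss most of the tensor. This leaves a basic question open: *how large must $K$ be for the iteration itself to approach the best rank-$R$ approximation?*

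In this paper, we answer the question up to constants that depend only on $d$. The worst-case long-run ratio is

$$\Gamma=\min\{R^{d-2},\ \lceil R/K\rceil^{d-1}\}.$$

For matrices, $\Gamma=1$ and one direction suffices. For third-order tensors the ratio stays of order $R$ until $K\approx\sqrt R$, and only then begins to fall. The same quantity is the locality gap of Tucker approximation under exchanges of $K$ directions per mode, so the lower bound also applies when the new directions are computed from the data.

We then study finite horizons, where $K$ and $\log T$ turn out to play the same role. Finally, we show that choosing each factor before the other modes are compressed restores the ratio $d$ with $K=1$.

## 2. Random Augmentation of Tucker Factors

### 2.1. Preliminaries

Tensors are calligraphic, matrices and vectors are bold, and subspaces are plain capitals. All tensors lie in $(\mathbb R^N)^{\otimes d}$ with $d\ge2$, and $\|\cdot\|$ is the Frobenius norm. We assume $N\ge3R$ and $1\le K\le N-R$. The constants $c,C>0$ depend only on $d$.

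**States.** For a tuple of subspaces $V=(V_1,\dots,V_d)$, we write $P_V\mathcal W=\mathcal W\times_1\mathbf P_{V_1}\cdots\times_d\mathbf P_{V_d}$, where $\mathbf P_{V_i}$ is the orthogonal projector onto $V_i$. A *state* is a tuple $U$ of $R$-dimensional subspaces. A tensor has rank at most $R$ if $P_U$ fixes it for some state $U$.

**Error.** For a target $\mathcal W$, let

$$f(U)=\|\mathcal W-P_U\mathcal W\|^2,\qquad \epsilon^2=\min_U f(U).$$

**Sequential Mapping.** The truncation used by ALTO is called TSM. For $i=1,\dots,d$ in turn, it projects the current tensor onto a dominant $R$-dimensional left singular space of its mode-$i$ unfolding. Ties may be broken in any way.

### 2.2. General Framework

The input is a stream of estimates $\mathcal W^{(t)}\to\mathcal W$ that does not depend on the algorithm's randomness. The least-squares estimates in the *exact update* of Yu et al. form such a stream whenever they converge. Iteration $t$ maps the state $U=U^{(t-1)}$ to $U^{(t)}$ in two steps.

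1. **Augment.** Draw independent, uniformly random $K$-dimensional subspaces $X_i\subset U_i^\perp$, and set $V_i=U_i\oplus X_i$. This is equivalent to appending standard Gaussian columns.
2. **Truncate.** From the core $P_V\mathcal W^{(t)}$, choose $R$-dimensional subspaces $U_i^{(t)}\subset V_i$. Output $P_{U^{(t)}}\mathcal W^{(t)}$.

We consider three truncation rules.

- The **TSM rule** applies TSM to the core. This is ALTO.
- The **guarded rule** takes the TSM state unless the old state captures more of the core's norm.
- The **exact rule** takes a best rank-$R$ approximation of the core.

The last two rules are *monotone*: they never increase $f$ on a constant stream.

### 2.3. Theoretical Analysis

We state the results here and prove them in Appendix A. Let

$$\Lambda=1+\min\{d\lceil R/K\rceil^{d-1},\ 2d^2(3R)^{d-2}\}\le C\,\Gamma .$$

**Proposition 1 (Long-Run Guarantee).** *For every stream $\mathcal W^{(t)}\to\mathcal W$, every initial state and each of the three rules,*

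$$\liminf_{t\to\infty}f(U^{(t)})\le\Lambda\epsilon^2\quad\text{almost surely.}$$

*For a monotone rule on a constant stream, the lower limit is a limit.*

Each iteration gains energy by augmenting and loses energy by truncating. The usual bound on the loss is $\epsilon^2$ per mode, which is too weak for a sharp result. We show that the missing directions can be ordered so that all $\lceil R/K\rceil$ groups of $K$ directions share a single loss budget of $\epsilon^2$ per mode. This holds whatever the angles between the current and optimal factors. Two different ways of covering the residual by exchanges then give the two terms of $\Lambda$.

Both terms are necessary.

**Proposition 2 (Permanent Trap).** *There are tensors $\mathcal A$ and $\mathcal B$, with $\mathcal A$ of rank at most $R$, such that $\mathcal W=\mathcal A+\mathcal B$ has $\epsilon>0$ and the following holds. Start from any state that represents $\mathcal A$ exactly, and let $\mathcal W^{(t)}=\mathcal A+\beta_t\mathcal B$ with $0\le\beta_t\le1$ and $\beta_t\to1$. For each of the three rules and **every** choice of the subspaces $X_i$,*

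$$f(U^{(t)})\ge c\,\Gamma\epsilon^2\quad\text{for all }t.$$

The algorithm starts at an optimum of the initial estimate, and the drift may be arbitrarily slow. The constant-factor guarantee for TSM therefore extends to ALTO, for $d\ge3$, only when $K=\Omega(R)$.

These results have a static form. Call $U$ a *$K$-local optimum* if no state contained in any augmentation $(U_i\oplus X_i)_i$ has smaller error.

**Corollary (Locality Gap).** *Every $K$-local optimum satisfies $f(U)\le\Lambda\epsilon^2$. Some tensor with $\epsilon>0$ has a $K$-local optimum with $f(U)\ge c\,\Gamma\epsilon^2$.*

Ordinary local minima admit no such bound. For $d\ge3$, $R=1$ and any $a\ge 1$, the first term of $\mathbf e_1^{\otimes d}+a\,\mathbf e_2^{\otimes d}$ gives a strict local minimum with ratio $a^2$.

Proposition 1 may rely on rare draws. The next result describes what happens before they occur. Let

$$p=\frac K{N-R},\qquad \Psi=\Big(1+\frac N{K+\log T}\Big)^d .$$

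**Proposition 3 (Finite Horizon).** *Let the stream be constant.*

*(a) For each rule and every start, $\mathbb E f(U^{(T)})\le d\,p^{-d}\epsilon^2+(1-p^d)^T\|\mathcal W\|^2$.*

*(b) For a monotone rule, every start and $T\ge N^{8d}$,*

$$\mathbb E f(U^{(T)})\le CR^{d-1}\Psi\epsilon^2+e^{-c\sqrt T}\|\mathcal W\|^2 .$$

*(c) For every $T\ge1$ there are a target with $\epsilon>0$ and a start such that, for each rule, $\min_{t\le T}f(U^{(t)})\ge c\,\Psi\epsilon^2$ with probability at least $1/2$.*

When $\log T\le K$, the coefficients of $\epsilon^2$ in (a) and (c) have the same order $(N/K)^d$ for all ranks. For bounded $R$, those in (b) and (c) have the same order for all $K$ and all $T\ge N^{8d}$. In particular, for fixed $R$ and $K$, a worst-case ratio independent of $N$ requires $e^{\Omega(N)}$ iterations.

### 2.4. A Modewise Update

The lower bounds arise because a new direction in one mode is evaluated only after the other modes have been compressed. The **modewise update** avoids this. It takes $U_i^{(t)}\subset V_i$ to be a dominant $R$-dimensional left singular space of $\mathbf P_{V_i}\mathcal W^{(t)}_{(i)}$.

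**Proposition 4 (Modewise Guarantee).** *On a constant stream, for every $K\ge1$ and every start, the modewise update satisfies $\limsup_t f(U^{(t)})\le d\epsilon^2$ almost surely, and*

$$\mathbb E f(U^{(T)})\le d\,p^{-1}\epsilon^2+d(1-p)^T\|\mathcal W\|^2 .$$

On dense input this update costs $O(d(R+K)N^d)$ operations. ALTO already spends order $(R+K)N^d$ on its first mode product. Both methods solve only eigenproblems of size $R+K$.

### 2.5. Discussion

Random augmentation is well understood for the leading singular vector of a matrix. Bresch et al. (2024) prove almost sure convergence with one random direction, and Bresch & Melnyk (2026) obtain linear rates under a spectral gap. The modewise update runs a block version of their method in each mode. Axiotis & Sviridenko (2021) analyze rank-one exchanges for convex matrix objectives. Dolgov & Savostyanov (2014) enrich tensor-train bases with residual directions to solve linear systems.

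For the Tucker format, Ishteva et al. (2011) study local optima numerically. Frandsen & Ge (2022) show that a regularized objective has no spurious local minima when the target has exact low rank. Proposition 1 covers arbitrary targets, with a sharp dependence on their distance from low rank. The tight factor $d$ of Fahrbach & Ghadiri (2025) corresponds to the endpoint $K=N-R$. We know of no earlier approximation ratio for small $K$.

Several of our tools are borrowed. Summing over test exchanges is the standard way to bound a locality gap (Arya et al., 2004). The largest-fiber bound is classical in the study of best rank-one approximation ratios (see Li et al., 2018). Lemma 4 is a standard net argument (Tomioka & Suzuki, 2014; Rauhut et al., 2017). The new steps are the ordering and charging arguments of Lemmas 2 and 3 and the invariant set of Lemma 5.

## 3. Synthetic Streams

We describe the two hard instances analytically and report no numerical experiments.

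**A diffuse new component.** For Proposition 2, $\mathcal A$ is diagonal with $R-K$ unit entries. The tensor $\mathcal B$ occupies $R$ other coordinates in each mode, and its entries are random signs scaled by about $(K^{d-1}+R)^{-1/2}$. Giving up $k\le K$ directions of $\mathcal A$ costs energy $k$. The best $k$ directions per mode for $\mathcal B$ recover at most about

$$\frac{k^d+kR}{K^{d-1}+R}\le k .$$

With a small enough constant in the scaling, no exchange is profitable. Yet $\|\mathcal B\|^2$ is of order $\Gamma R$, while $\|\mathcal A\|^2\le R$. The terms $k^d$ and $kR$ count the parameters of a core and of its factors. They balance at $k=R^{1/(d-1)}$, which explains the threshold.

*Table 1. Order of the worst-case long-run ratio for third-order tensors.*

| Directions | $K=0$ | $1\le K\le\sqrt R$ | $\sqrt R\le K\le R$ | $K\ge R$ |
|---|---|---|---|---|
| Ratio | unbounded | $R$ | $(R/K)^2$ | $1$ |

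**A concentrated new component.** For Proposition 3(c), the new component has rank one. A single exchange would capture it, but the random subspaces must find it in all $d$ modes at once. In $T$ trials, the best geometric mean of the $d$ squared overlaps is typically $O((K+\log T)/N)$.

## 4. Conclusion

Adding $K$ directions per mode and truncating the core gives a worst-case long-run ratio of order $\min\{R^{d-2},\lceil R/K\rceil^{d-1}\}$, whether the directions are random or optimal. Our lower bounds use a target that changes after initialization, and they do not predict behavior on typical data. Two questions remain open: the exact dependence on $R$ in Proposition 3(b), and the size of $\limsup_t f(U^{(t)})$ under the unguarded TSM rule.

## Appendix A. Proofs

### A.1. Gain and loss

Fix an optimal state $S$, and let $\mathbf G_i=\mathcal W_{(i)}\mathcal W_{(i)}^\top$. For a subspace $Y$, let $\ell_i(Y)$ be the sum of all but the $R$ largest eigenvalues of the compression of $\mathbf G_i$ to $Y$. The matrix $\mathbf P_Y(P_S\mathcal W)_{(i)}$ has rank at most $R$, so the Eckart–Young theorem gives

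$$\ell_i(Y)\le\epsilon^2. \tag{1}$$

For $V_i=U_i\oplus X_i$, define the gain and the net gain by

$$g=\|P_V\mathcal W\|^2-\|P_U\mathcal W\|^2=\|P_V(\mathcal W-P_U\mathcal W)\|^2,\qquad h(U,X)=g-\sum_i\ell_i(V_i).$$

**Lemma 1.** *On input $\mathcal W$, each of the three rules returns a state $U'$ with $f(U')\le f(U)-h(U,X)$.*

*Proof.* When TSM treats mode $i$, the other modes have only been projected. The current Gram matrix on $V_i$ is therefore dominated by the compression of $\mathbf G_i$. By monotonicity of eigenvalues, this stage removes at most $\ell_i(V_i)$ from the squared norm. Hence $\|P_{U'}\mathcal W\|^2\ge\|P_V\mathcal W\|^2-\sum_i\ell_i(V_i)$. The other two rules capture at least as much. ∎

The next lemma orders the directions outside a current factor by the loss they can cause.

**Lemma 2.** *Let $Z\subset U_i^\perp$ have dimension $n$, and let $\mu_1\ge\dots\ge\mu_{R+n}$ be the eigenvalues of the compression of $\mathbf G_i$ to $U_i\oplus Z$. There is an orthonormal basis $\mathbf z_1,\dots,\mathbf z_n$ of $Z$ such that, for every $j$ and every $K$-dimensional $X\subset\operatorname{span}(\mathbf z_j,\dots,\mathbf z_n)$,*

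$$\ell_i(U_i\oplus X)\le\mu_{R+j}+\dots+\mu_{R+j+K-1}.$$

*Proof.* Let $F_j$ be spanned by the eigenvectors numbered $R+j,\dots,R+n$. Construct $\mathbf z_n,\mathbf z_{n-1},\dots,\mathbf z_1$ by applying Gram–Schmidt to the $Z$-components of the eigenvectors numbered $R+n,\dots,R+1$. Whenever a component depends on the earlier ones, use any new orthogonal unit vector of $Z$.

Then $F_j$ lies in $U_i\oplus\operatorname{span}(\mathbf z_j,\dots,\mathbf z_n)$, where it has codimension $R$. It therefore meets $U_i\oplus X$ in a space containing some $K$-dimensional $Y$. Ky Fan's principle, applied first in $U_i\oplus X$ and then in $F_j$, gives

$$\ell_i(U_i\oplus X)\le\operatorname{tr}(\mathbf P_Y\mathbf G_i)\le\mu_{R+j}+\dots+\mu_{R+j+K-1}.\qquad∎$$

**Lemma 3.** *Let $\Delta(U)=\max_Xh(U,X)$. There is $\gamma=\gamma(d,R,K)>0$ such that every state satisfies*

$$\Delta(U)\ge\gamma\,(f(U)-\Lambda\epsilon^2).$$

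*Proof.* Put $m=\lceil R/K\rceil$ and $n=mK$. Our assumptions give $R\le n\le N-R$. Choose $n$-dimensional spaces $Z_i\subset U_i^\perp$ with $S_i\subset U_i\oplus Z_i$, and let $\mathcal D=P_{U\oplus Z}\mathcal W-P_U\mathcal W$. Then

$$f(U)\le\|\mathcal D\|^2+\epsilon^2, \tag{2}$$

and $g=\|P_{U\oplus X}\mathcal D\|^2$ whenever all $X_i\subset Z_i$.

Split the basis from Lemma 2 into consecutive groups of $K$ vectors, spanning $Z_{i,1},\dots,Z_{i,m}$. Let $w_{i,b}$ be the sum of the mode-$i$ eigenvalues $\mu_{R+j}$ over $(b-1)K<j\le bK$. By (1),

$$w_{i,1}\ge\dots\ge w_{i,m},\qquad\sum_bw_{i,b}\le\epsilon^2 .$$

By Lemma 2, every $K$-dimensional $X_i\subset Z_{i,b}\oplus\dots\oplus Z_{i,m}$ has $\ell_i(U_i\oplus X_i)\le w_{i,b}$.

Set $Z_{i,0}=U_i$. The tensor $\mathcal D$ is an orthogonal sum of *cells* in $Z_{1,b_1}\otimes\dots\otimes Z_{d,b_d}$, indexed by $\{0,\dots,m\}^d$. The cell $(0,\dots,0)$ is zero.

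*First bound.* Use the $m^d$ exchanges $X_i=Z_{i,b_i}$ with all $b_i\ge1$. Each cell is captured by at least one of them, and each $Z_{i,b}$ with $b\ge1$ occurs in $m^{d-1}$ of them. Summing the inequalities $g\le\sum_i\ell_i+\Delta$ gives

$$\|\mathcal D\|^2\le d\,m^{d-1}\epsilon^2+m^d\Delta. \tag{3}$$

*Second bound.* Suppose $K\le R$, so that $R+n\le3R$. Assign each cell other than $(0,\dots,0)$ to one pair $(i,b_i)$ that maximizes $w_{i,b_i}$ among its modes with $b_i\ge1$. Let $E_{i,b}$ be the total squared norm assigned to $(i,b)$. Then $\sum_{i,b}E_{i,b}=\|\mathcal D\|^2$.

Fix $(i,b)$. For $l\ne i$, let $s_l\ge1$ be the least index with $w_{l,s_l}\le w_{i,b}$, or let $s_l=m$ if there is none. In both cases

$$w_{l,s_l}\le w_{i,b}+\epsilon^2/m .$$

Put $Y_l=Z_{l,s_l}\oplus\dots\oplus Z_{l,m}$. Let $\mathcal T$ be the projection of $\mathcal D$ onto $Z_{i,b}$ in mode $i$ and onto $U_l\oplus Y_l$ in each other mode. It contains every cell assigned to $(i,b)$, so $\|\mathcal T\|^2\ge E_{i,b}$.

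Slice $\mathcal T$ along the $K$ basis vectors of $Z_{i,b}$. Each slice has order $d-1$ and sides at most $3R$. Its largest fiber in a fixed direction therefore carries at least a fraction $(3R)^{2-d}$ of its squared norm. For slice $j$, this fiber gives unit vectors $\mathbf a_{j,l}\in U_l\oplus Y_l$, $l\ne i$, whose tensor product captures that fraction.

Take $X_i=Z_{i,b}$. For $l\ne i$, take a $K$-dimensional $X_l\subset Y_l$ containing the $Y_l$-components of $\mathbf a_{1,l},\dots,\mathbf a_{K,l}$. The $K$ resulting rank-one tensors lie in the range of $P_{U\oplus X}$. They are orthonormal because their mode-$i$ factors are. Hence

$$(3R)^{2-d}E_{i,b}\le g\le d\,w_{i,b}+d\epsilon^2/m+\Delta .$$

Summing over the $dm$ pairs $(i,b)$ gives

$$\|\mathcal D\|^2\le(3R)^{d-2}\,(2d^2\epsilon^2+dm\Delta). \tag{4}$$

Combine (2) with whichever of (3) and (4) attains the minimum in $\Lambda$. For $K>R$ this is (3). ∎

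### A.2. Proof of Proposition 1

The functions $f$ and $h$ are jointly continuous in the tensor and the subspaces, and the subspaces range over a compact set. Applying Lemma 1 to $\mathcal W^{(t)}$ therefore gives

$$f(U^{(t)})\le f(U^{(t-1)})-h(U^{(t-1)},X^{(t)})+\eta_t,$$

where $\eta_t\to0$ depends only on the stream.

Fix $\delta>0$. If $f(U)\ge\Lambda\epsilon^2+\delta$, then $\Delta(U)\ge\gamma\delta$ by Lemma 3. By uniform continuity, $h(U,\cdot)\ge\gamma\delta/2$ on a ball around a maximizer, with radius independent of $U$. By rotation invariance, this ball has a probability $q>0$ that is also independent of $U$.

Once $\eta_t\le\gamma\delta/4$, a draw in this ball reduces $f$ by at least $\gamma\delta/4$. Since $0\le f\le\|\mathcal W\|^2$, at most $n_0=\lceil4\|\mathcal W\|^2/(\gamma\delta)\rceil+1$ consecutive such draws bring $f$ below $\Lambda\epsilon^2+\delta$. Every sufficiently late window of $n_0$ steps thus contains a state below that level with conditional probability at least $q^{n_0}$. Almost surely, infinitely many windows do.

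Now let $\delta\to0$ along a sequence. The last assertion follows from monotonicity. ∎

### A.3. Proof of Proposition 2 and the Corollary

Let $\phi_k(\mathcal T)$ be the maximum of $\|P_Y\mathcal T\|$ over tuples $Y$ of subspaces of dimension at most $k$. Assume first that $K<R$, and put

$$H=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{R-K}),\qquad\mathcal A=\sum_{j\le R-K}\mathbf e_j^{\otimes d}.$$

**Lemma 4.** *There is a tensor $\mathcal B$, supported on $R$ coordinates of $H^\perp$ in each mode, with*

$$\phi_1(\mathcal B)\le\frac18,\qquad\phi_{2K}(\mathcal B)^2\le\frac K{16d},\qquad\|\mathcal B\|^2=\frac{c_1R^d}{K^{d-1}+R},$$

*where $c_1>0$ depends only on $d$.*

*Proof.* Let $\mathcal B_0$ have $R^d$ independent sign entries. Then $\phi_k(\mathcal B_0)$ is at most the supremum of the multilinear form

$$\langle\mathcal B_0,\ \mathcal C\times_1\mathbf Q_1\cdots\times_d\mathbf Q_d\rangle$$

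over $\|\mathcal C\|\le1$ and matrices $\mathbf Q_i\in\mathbb R^{R\times k}$ of operator norm at most $1$. These $d+1$ unit balls have total dimension $n_k=k^d+dkR$.

Take a $\frac1{2(d+1)}$-net of each ball. Their product has at most $(4d+5)^{n_k}$ points. Replacing one argument at a time shows that the supremum is at most twice the maximum over this product. At each point, Hoeffding's inequality bounds the probability of exceeding $s$ by $e^{-s^2/2}$.

Take $s^2=4n_k\log(4d+5)$ and $\kappa=16d\log(4d+5)$. With probability greater than $1/2$,

$$\phi_k(\mathcal B_0)^2\le\kappa\,k\,(k^{d-1}+R).$$

Some $\mathcal B_0$ satisfies this for both $k=1$ and $k=2K$. Divide it by $\big(16d\,2^d\kappa\,(K^{d-1}+R)\big)^{1/2}$. ∎

**Lemma 5.** *Let $V_i=H\oplus V_i'$, where $V_i'\subset H^\perp$ has dimension $2K$. Let $\mathcal C\in V_1'\otimes\dots\otimes V_d'$ satisfy $\|\mathcal C\|^2\le K/(16d)$ and $\phi_1(\mathcal C)\le1/8$. On the core $\mathcal A+\mathcal C$, the TSM rule and the exact rule return subspaces that all contain $H$.*

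*Proof.* *TSM rule.* The mode-$i$ Gram matrix is $\mathbf P_H+\mathcal C_{(i)}\mathcal C_{(i)}^\top$, and its two terms have orthogonal ranges. The second term has trace less than $K$. Hence at most $R$ eigenvalues are at least $1$, and every dominant $R$-dimensional space contains $H$. Projecting onto that space fixes $\mathcal A$, keeps $\mathcal C$ in $V_1'\otimes\dots\otimes V_d'$, and does not increase $\|\mathcal C\|$. The argument therefore repeats in the next mode.

*Exact rule.* Let $U$ be any state inside $V$, and write $\mathbf P_i=\mathbf P_{U_i}$. Put

$$\delta_i=\sum_{j\le R-K}\|(\mathbf I-\mathbf P_i)\mathbf e_j\|^2,\qquad\delta=\max_i\delta_i .$$

We bound the three terms of $\|P_U(\mathcal A+\mathcal C)\|^2$.

First, projecting in a single mode already gives $\|P_U\mathcal A\|^2\le\|\mathcal A\|^2-\delta$.

Second, for $j\le R-K$, the $V_i'$-component of $\mathbf P_i\mathbf e_j$ has norm at most $\|(\mathbf I-\mathbf P_i)\mathbf e_j\|\le1$. By Cauchy–Schwarz in the first two modes,

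$$|\langle P_U\mathcal A,\mathcal C\rangle|\le\phi_1(\mathcal C)\sqrt{\delta_1\delta_2}\le\delta/8 .$$

Third, let $\mathbf M_i$ be the compression of $\mathbf P_i$ to $V_i'$. Then $0\preceq\mathbf M_i\preceq\mathbf I$, $\operatorname{tr}\mathbf M_i=K+\delta_i$, and

$$\|P_U\mathcal C\|^2=\langle\mathcal C,\ \mathcal C\times_1\mathbf M_1\cdots\times_d\mathbf M_d\rangle .$$

As a function of $\mathbf M_i$, the right side is $\operatorname{tr}(\mathbf M_i\mathbf F)$ for some $\mathbf F\succeq0$ with $\operatorname{tr}\mathbf F\le\|\mathcal C\|^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf F$, so that $\lambda_{K+1}\le1/(16d)$. Then

$$\operatorname{tr}(\mathbf M_i\mathbf F)=\operatorname{tr}\big(\mathbf M_i(\mathbf F-\lambda_{K+1}\mathbf I)\big)+(K+\delta_i)\lambda_{K+1}\le\sum_{j\le K}\lambda_j+\frac{\delta}{16d}.$$

Thus $\mathbf M_i$ can be replaced by a rank-$K$ projector at a cost of at most $\delta/(16d)$. Doing so in each mode in turn gives $K$-dimensional spaces $Y_i\subset V_i'$ with $\|P_U\mathcal C\|^2\le\|P_Y\mathcal C\|^2+\delta/16$.

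Together, these bounds give

$$\|P_U(\mathcal A+\mathcal C)\|^2\le\|\mathcal A\|^2+\|P_Y\mathcal C\|^2-\tfrac{11}{16}\delta .$$

The state $(H\oplus Y_i)_i$ captures exactly $\|\mathcal A\|^2+\|P_Y\mathcal C\|^2$. Every optimal $U$ therefore has $\delta=0$. ∎

*Proof of Proposition 2.* The initial state contains $H$ in every mode. For any such state and any augmentation, $V_i=H\oplus V_i'$ and the core is $\mathcal A+\beta_tP_{V'}\mathcal B$. By Lemmas 4 and 5, the next state again contains $H$. This includes the guarded rule, which returns either the TSM state or the old one. Hence, for all $t$,

$$f(U^{(t)})\ge\|\mathcal B\|^2-\phi_K(\mathcal B)^2\ge\|\mathcal B\|^2-K .$$

Since $\mathcal B$ has rank at most $R$, we have $\epsilon^2\le\|\mathcal A\|^2\le R$. Since $\lceil R/K\rceil\le2R/K$, we also have $\|\mathcal B\|^2\ge c_12^{-d}\,\Gamma R$.

If $\|\mathcal B\|^2\ge2R$, then $f(U^{(t)})\ge\|\mathcal B\|^2/2\ge c\,\Gamma\epsilon^2$. Moreover $\epsilon>0$, since otherwise Proposition 1 would give $\liminf_t f(U^{(t)})=0$.

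If $\|\mathcal B\|^2<2R$, or if $K\ge R$, then $\Gamma\le C$. In that case the claim follows from $f\ge\epsilon^2$, taking $\mathcal A=0$ and any $\mathcal B$ that is not of rank at most $R$. ∎

*Proof of the Corollary.* At a $K$-local optimum, Lemma 1 forces $\Delta\le0$, and Lemma 3 gives the upper bound.

For the lower bound in the case $\|\mathcal B\|^2\ge2R$, minimize $f$ over the compact set of states containing $H$. By Lemma 5, the best state in any augmentation belongs to the same set, so the minimizer is a $K$-local optimum. Its error is at least $\|\mathcal B\|^2/2$. In the remaining cases a global optimum suffices. ∎

### A.4. Proof of Proposition 3

Write $\mathcal E=\mathcal W-P_U\mathcal W$. By Lemma 1 and (1),

$$f(U')\le f(U)-\|P_V\mathcal E\|^2+d\epsilon^2. \tag{5}$$

*(a)* We have $\mathbb E\mathbf P_{V_i}=\mathbf P_{U_i}+p(\mathbf I-\mathbf P_{U_i})\succeq p\mathbf I$. The modes are independent, so $\mathbb E\|P_V\mathcal E\|^2\ge p^df(U)$. Take expectations in (5) and iterate.

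*(b)* We first bound the measure of a spherical cap. Let $\mathbf v$ be uniform on the unit sphere of $\mathbb R^n$, and let $0<\theta\le1/2$. Write $\mathbf v$ as a normalized standard Gaussian vector $\mathbf y$. The events $y_1\ge2\theta\sqrt n$ and $\sum_{j>1}y_j^2\le2n$ are independent, and together they imply $v_1\ge\theta$. The first has probability at least $(2\pi)^{-1/2}e^{-4n\theta^2-1}$, by integrating the density over a unit interval. The second has probability at least $1/2$, by Markov's inequality. Hence

$$\Pr[v_1\ge\theta]\ge\tfrac1{14}e^{-4n\theta^2}. \tag{6}$$

Suppose $f(U)\ge2\epsilon^2$. The projection of $\mathcal E$ onto $\bigotimes_i(U_i+S_i)$ has squared norm at least $f(U)/2$ and sides at most $2R$. Use orthonormal bases that extend bases of the $U_i$. Take a largest mode-$d$ fiber, and keep the larger of its components in $U_d$ and $U_d^\perp$. This gives unit vectors $\mathbf a_i$, each in $U_i$ or in $U_i^\perp$, with

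$$\langle\mathcal E,\mathbf a_1\otimes\dots\otimes\mathbf a_d\rangle^2\ge\frac{f(U)}{4(2R)^{d-1}} .$$

If $\mathbf a_i\in U_i$, set $\mathbf v_i=\mathbf a_i$. Otherwise let $\mathbf v_i$ be the first random direction of $X_i$, which is uniform on the sphere of $U_i^\perp$. Condition on $\langle\mathbf v_i,\mathbf a_i\rangle\ge\theta$ for all $i$.

The reflections $\mathbf v_i\mapsto2\langle\mathbf v_i,\mathbf a_i\rangle\mathbf a_i-\mathbf v_i$ preserve the conditional law. Averaging $\bigotimes_i\mathbf v_i$ over their $2^d$ combinations gives $\prod_i\langle\mathbf v_i,\mathbf a_i\rangle\bigotimes_i\mathbf a_i$. So, with conditional probability at least $2^{-d}$,

$$|\langle\mathcal E,\textstyle\bigotimes_i\mathbf v_i\rangle|\ge\theta^d\,|\langle\mathcal E,\bigotimes_i\mathbf a_i\rangle| .$$

By (6), it follows that $\|P_V\mathcal E\|^2\ge\rho f(U)$ with probability at least $q$, where

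$$\rho=\frac{\theta^{2d}}{4(2R)^{d-1}},\qquad q=28^{-d}e^{-4dN\theta^2}.$$

Let $\Phi=\max\{f-d\epsilon^2/\rho,\,0\}$. A monotone rule never increases $\Phi$. If $\Phi>0$, then $f\ge2\epsilon^2$, and (5) shows that $\Phi$ shrinks by a factor $1-\rho$ with probability at least $q$. Thus

$$\mathbb Ef(U^{(T)})\le d\epsilon^2/\rho+(1-q\rho)^T\|\mathcal W\|^2 .$$

Choose $\theta^2=\min\{1/4,\ \log T/(16dN)\}$. Then $q\ge cT^{-1/4}$ and $\rho\ge cN^{-2d}\ge cT^{-1/4}$. Also $d/\rho\le CR^{d-1}(1+N/\log T)^d$. This proves (b) when $\log T\ge K$. When $\log T<K$, part (b) follows from (a), because $p^{-d}\le(N/K)^d$ and $p^dT\ge\sqrt T$.

*(c)* Let $n=N-R$, $s=\lceil\log2T\rceil$ and $a^2=\max\{1,\ e^{-1}(n/(K+2s))^d\}$. Then $a^2\ge c\Psi$. Take

$$\mathcal W=\sum_{j\le R}\mathbf e_j^{\otimes d}+a\,\mathbf e_{R+1}^{\otimes d},\qquad U_i^{(0)}=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_R).$$

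Here $\epsilon^2=1$ and $f(U^{(0)})=a^2$. If $a=1$ there is nothing to prove, so assume $a>1$.

Put $\xi_i=\|\mathbf P_{X_i}\mathbf e_{R+1}\|^2$. In each mode, the Gram matrix of the core is the identity on $U_i^{(0)}$ and has one further eigenvalue $a^2\prod_i\xi_i$. If that eigenvalue is below $1$, every rule returns $U^{(0)}$.

The $\xi_i$ are independent, with the moments of a $\mathrm{Beta}(K/2,(n-K)/2)$ variable:

$$\mathbb E\xi_i^s=\prod_{j=0}^{s-1}\frac{K+2j}{n+2j}\le\Big(\frac{K+2s}n\Big)^s .$$

Markov's inequality gives $\Pr[a^2\prod_i\xi_i\ge1]\le e^{-s}\le1/(2T)$. A union bound over the $T$ iterations finishes the proof. ∎

### A.5. Proof of Proposition 4

Let $r_i=\operatorname{tr}((\mathbf I-\mathbf P_{U_i})\mathbf G_i)$, and let $r_i^*\le\epsilon^2$ be its minimum over $U_i$. Projections in different modes commute, so $f(U)\le\sum_ir_i$. The modewise update gives

$$r_i'=r_i-\operatorname{tr}(\mathbf P_{X_i}\mathbf G_i)+\ell_i(V_i)\le r_i .$$

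By (1), $\mathbb Er_i'\le(1-p)r_i+\epsilon^2$. Iterating and summing over $i$ proves the bound in expectation.

For the limit, form the groups $Z_{i,b}$ and the numbers $w_{i,b}$ as in Lemma 3, now choosing $U_i\oplus Z_i$ to contain a dominant $R$-dimensional eigenspace of $\mathbf G_i$. Then

$$\sum_{b=1}^m\big(\operatorname{tr}(\mathbf P_{Z_{i,b}}\mathbf G_i)-w_{i,b}\big)=r_i-r_i^* .$$

Some choice $X_i=Z_{i,b}$ therefore reduces $r_i$ by at least $(r_i-r_i^*)/m$. The argument of Section A.2 and monotonicity give $r_i\to r_i^*$ almost surely. Hence $\limsup_tf(U^{(t)})\le\sum_ir_i^*\le d\epsilon^2$. ∎
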